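# Learning Constants from a Frozen Map: Asymptotic Optimality and a Zeno Effect for the Linear Schmidt Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Schmidt filter accounts for the errors of a pre-built map but never corrects them. This paper asks what that costs in the long run for the constants being estimated, such as the tilt of the map or the camera extrinsics. We use a linear Gaussian model in which the robot makes uniformly observable laps, the $j$-th having $L_j$ frames. First, we prove that every observable constant attains the limiting variance of the full Kalman filter, provided that $\sum_j 1/L_j=\infty$ and that the initialization carries no information about rigid displacements of the map. Next, for drift-free odometry, we show that neither condition can be dropped. On an evenly sampled Lipschitz closed route where map distortion affects every residual, divergence of the series is also necessary, and the number of laps needed to reach a small fixed excess variance *grows* linearly with the frame rate. Finally, for periodic drift-free routes, we determine the exact asymptotic constant.

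## I. Introduction

A robot that localizes in a pre-built map usually passes through that map many times. Zhang, Song, Huang, Xiong and Wang [1] designed a filter for the case of an uncertain map that is not aligned with gravity. Its state contains the *augmented variable*, the 6 DoF transformation between the odometry frame and the map frame, together with the camera extrinsics. The map enters through a Schmidt update, which keeps the cost linear in the number of keyframes. The filter is built to preserve ten unobservable directions: four from the odometry and six from rigid motions of the map.

The augmented variable and the extrinsics are constants. A full Kalman filter eventually learns the true shape of the map, and so removes the effect of map distortion on them. A Schmidt filter measures against the same distorted map forever. *Does it ever learn these constants as well as the full filter does?*

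One might expect a permanent gap. We find that the gap can close completely, and that this depends on two things: how the six map directions are initialized, and whether the route is sampled *sparsely* enough. All results concern the linearized system on uniformly observable laps. The contributions are as follows:

- **Asymptotic optimality (Theorem 6).** With process noise allowed and for any prior, the variance of an observable constant exceeds an explicit level by at most $C/\sum_j L_j^{-1}$. For a *neutral* prior, such as one obtained by initializing the augmented variable from the map, that level is the Kalman limit.
- **A Zeno effect (Theorems 8 and 9).** Without drift, and when distortion affects every residual, progress is limited by the quadratic variation of the Jacobians. On evenly sampled Lipschitz routes this makes the condition $\sum 1/L_j=\infty$ exact.
- **The role of initialization (Theorem 10).** Without drift, a nonsingular prior independent of the map always leaves a gap, as long as rigid map motions act nontrivially on the active state.
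- **The exact constant (Theorem 11).** For periodic drift-free routes with a nonsingular neutral prior, the information gained per lap is determined by a Kaczmarz limit cycle.

## II. Related works

### A. Schmidt filtering

The filter is due to Schmidt [2]. DuToit et al. [3] apply it to map-based localization, compare one Schmidt update with one Kalman update, and initialize the map transformation from an infinite prior. Geneva et al. [4] observe experimentally that it is only slightly less accurate than full SLAM.

The closest theoretical work known to us is by Zanetti and D'Souza [5], who analyze the non-optimality of the recursive Schmidt filter and propose a modification. Scheeres [6] describes reduced-order filters whose covariance increases as data are added. The effect found here is different, because the Schmidt variance of a constant never increases along a run.

Limiting covariances of the *full* SLAM filter are classical [7]. We know of no earlier theorem identifying when the unmodified Schmidt filter attains them, or at what rate.

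### B. Projection methods

Several of our tools have precedents.

- The condition $\sum 1/L_j=\infty$, and its use through the Cauchy–Schwarz inequality, come from quasi-cyclic projection methods [8]. Those theorems concern finitely many fixed sets. Our subspaces contain fresh noise and depend on the iterate.
- The quadratic recursion that ends the proof of Theorem 6 is the usual one for the Frank–Wolfe method [9].
- Slowly turning projections lose little norm. This is the mechanism of the quantum Zeno effect [10], from which we take the name.
- Kaczmarz iterations on inconsistent systems have limit cycles [11].
- The regression form of a single Schmidt update, used in Appendix E, also appears in [12].

## III. Preliminary and problem statement

### A. The linearized system

We write $|\cdot|$ for Euclidean and spectral norms and $|\cdot|_F$ for the Frobenius norm. For random vectors, $\langle X,Y\rangle=\mathbb E X^\top Y$ and $\|X\|^2=\langle X,X\rangle$.

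Let $a_t$ be the active state and $b$ the map error. After whitening the measurement noise,

$$a_{t+1}=\Phi_ta_t+w_t,\qquad y_t=H_ta_t+F_tb+v_t,\qquad J_t=[H_t\ \ F_t].$$

The matrices are deterministic. The prior $(a_0,b)$ is centered Gaussian with $B=\operatorname{Cov}(b)\succ0$. The noises $w_t\sim N(0,Q_t)$ and $v_t\sim N(0,I)$ are independent of each other, across time, and of the prior.

The Schmidt error starts from $e_0=a_0$ and obeys

$$r_t=H_te_t+F_tb+v_t,\qquad e_t^+=e_t-K_tr_t,\qquad e_{t+1}=\Phi_te_t^++w_t, \tag{1}$$

where $S_t=\operatorname{Cov}(r_t)$ and $K_t=\mathbb E[e_tr_t^\top]S_t^{-1}$. Equivalently, $e_t^+=e_t-\Pi_te_t$ componentwise, where $\Pi_t$ is the $L^2$ projection onto the span of the components of $r_t$.

We compare $P_t=\operatorname{Cov}(e_t)$ with the full Kalman covariance $P_t^K=\operatorname{Cov}(a_t\mid y_0,\dots,y_{t-1})\preceq P_t$.

### B. Patrols and constants

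Divide time into laps $[t_j,t_{j+1})$, with $t_0=0$, and put

$$L_j=t_{j+1}-t_j,\qquad \Lambda_n=\sum_{j=1}^{n-1}\frac1{L_j}.$$

Let $\Phi_{t|s}$ and $Q_{t|s}$ be the transition matrix and the accumulated process noise covariance from $s$ to $t$.

**Definition 1** (Patrol). The system is a *patrol* if there are numbers $M,q$ and a matrix

$$N=\begin{bmatrix}N_0&N_a\\0&N_b\end{bmatrix},\qquad \mathcal N=\operatorname{range}N,$$

with $N_b$ of full column rank, such that the following hold. Either block column of $N$ may be empty.

- **(A1)** $J_tN=0$ and $\Phi_t[N_0\ N_a]=[N_0\ N_a]$ for all $t$.
- **(A2)** $|J_t|,\ |\Phi_{t|s}|,\ |Q_{t|s}|\le M$ whenever $t_j\le s\le t\le t_{j+1}$.
- **(A3)** Each lap contains at most $q$ *witness frames* $s$ such that the stack $\mathcal O_j$ of the matrices $[H_s\Phi_{s|t_j}\ \ F_s]$ satisfies $|\mathcal O_jx|\ge|x|/M$ for all $x\perp\mathcal N$.

Condition (A1) is the observability constraint of [1]. There $N_0$ holds the four odometry directions and $(N_a,N_b)$ holds the six map directions. Conditions (A2) and (A3) are assumptions on the route. Different laps need not follow the same path.

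**Definition 2** (Observable constant). A unit vector $c$ is an *observable constant* if $N_0^\top c=0$, and $\Phi_t^\top c=c$ and $Q_tc=0$ for all $t$.

In the model of [1], these include the camera extrinsics and the two tilt angles of the augmented variable. If the odometry is exact and is removed from the state, all six components of the augmented variable qualify.

### C. Rigid error, distortion and neutral priors

Define

$$\Gamma=(N_b^\top B^{-1}N_b)^{-1},\qquad g=\Gamma N_b^\top B^{-1}b,\qquad d=b-N_bg,\qquad G=N_a\Gamma N_a^\top.$$

Thus $g$ is the best rigid fit to the map error and $d$ is the remaining *distortion*. They are independent, and $\operatorname{Cov}(N_ag)=G$.

Put $f_t=e_t-N_ag$. By (A1), the recursion (1) becomes

$$r_t=H_tf_t+F_td+v_t,\qquad f_{t+1}=\Phi_t(f_t-K_tr_t)+w_t. \tag{2}$$

**Definition 3** (Neutral prior). The prior is *neutral* if $f_0$ is independent of $g$. Equivalently, $\mathbb E[e_0b^\top]B^{-1}N_b=N_a$.

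**Initialization from the map is neutral.** Suppose $e_0=\bar e-K(H\bar e+Fb+v)$, where $(\bar e,v)$ is independent of $b$, $HN_a+FN_b=0$ and $KHN_a=N_a$. Then

$$\mathbb E[e_0b^\top]B^{-1}N_b=-KFN_b=N_a.$$

The infinite-prior initialization of [3] makes $KH$ act as the identity on vectors supported on the augmented variable. In [1] the columns of $N_a$ have this support.

## IV. Convergence of the Schmidt filter on a patrol

In this section process noise is allowed. The constants $C$ depend only on $M,q,N,B$. In particular, they do not depend on the lap lengths or on the prior of $a_0$.

**Lemma 4** (Boundedness). *On a patrol, $\|\mu^\top e_t\|\le C|\mu|$ whenever $N_0^\top\mu=0$ and $t\ge t_1$.*

*Proof.* See Appendix A. ∎

The next lemma says that if the error of a constant is correlated with anything observable, then its variance must fall during the coming lap.

**Lemma 5** (Lap inequality). *On a patrol, let $c$ be an observable constant and $x=(\lambda,\ell)\perp\mathcal N$. For $j\ge1$,*

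$$\langle c^\top e_{t_j},\ \lambda^\top e_{t_j}+\ell^\top b\rangle^2\le C|x|^2L_j\;c^\top(P_{t_j}-P_{t_{j+1}})c.$$

*Proof.* See Appendix A. ∎

**Theorem 6** (Asymptotic optimality). *On a patrol, for every prior, every observable constant $c$ and every $n\ge2$,*

$$c^\top P_{t_n}c\le c^\top Gc+\frac{C}{\Lambda_n},\qquad c^\top P^K_{t_n}c\le c^\top Gc+\frac Cn. \tag{3}$$

*If the prior is neutral, then also $G\preceq P_t^K\preceq P_t$, and the two estimates of $c^\top a$ at time $t_n$ differ by at most $C/\Lambda_n$ in mean square. Hence, for a neutral prior and $\sum1/L_j=\infty$, both variances tend to $c^\top Gc$.*

*Proof.* See Appendix B. ∎

For a constant unaffected by rigid map motions, such as an extrinsic parameter, $c^\top Gc=0$. If $\sum 1/L_j=\infty$, such a constant is learned *exactly* from a map that is never corrected, whatever the prior.

**Moving states.** The restriction to constants is needed. Take the scalar system $\Phi_t=0$, $Q_t=H_t=F_t=B=1$, which is a patrol with laps of two frames and $\mathcal N=0$. The Schmidt variance after each update at $t\ge1$ is $2/3$. The Kalman variance after the update tends to $1/2$.

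## V. Failure of convergence for the drift-free system

Call a patrol *drift-free* if $\Phi_t=I$, $Q_t=0$ and $N_0$ is empty. Every unit vector is then an observable constant. Write

$$U_t=P_t-P_\infty^K$$

for the excess over the Kalman limit. For a neutral prior, $U_t=P_t-G$. For every prior and all lap lengths, the Kalman filter satisfies $P^K_{t_n}-P^K_\infty=O(1/n)$, as shown in Appendix C.

### A. Dense sampling

**Lemma 7** (Gain recursion). *On a drift-free patrol with residuals of fixed dimension,*

$$K_{t+1}S_{t+1}=K_t+\mathbb E[e_{t+1}\chi_t^\top],\qquad \chi_t=(J_{t+1}-J_t)\begin{bmatrix}e_{t+1}\\ b\end{bmatrix}.$$

*Proof.* See Appendix C. ∎

So, as long as $S_t$ stays uniformly above $I$, the gain decays geometrically unless the Jacobian changes. Define

$$V_t=\sum_{s<t}|J_{s+1}-J_s|^2.$$

**Theorem 8** (Zeno bound). *Consider a drift-free patrol with residuals of fixed dimension. Suppose that $\operatorname{Cov}(F_td)\succeq4\kappa I$ for all $t$, where $\kappa>0$, and that $U_0\ne0$. Then*

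$$\operatorname{tr}U_t\ge C^{-1}\exp(-CV_t)\qquad\text{for all }t,$$

*where $C$ depends only on $M,\kappa,N$ and the prior.*

*Proof.* See Appendix C. ∎

Now fix a closed route, that is, a Lipschitz 1-periodic function $J(\varphi)=[H(\varphi)\ F(\varphi)]$. Let $\mathcal N=\bigcap_\varphi\ker J(\varphi)$. Call the route *regular* if

- $\mathcal N$ contains no nonzero vector of the form $(a,0)$, and
- $\operatorname{Cov}(F(\varphi)d)\succ0$ for every $\varphi$.

Sample lap $j$ evenly, so that $J_{t_j+i}=J(i/L_j)$ for $0\le i<L_j$.

**Theorem 9** (Sharp threshold). *Take a regular route, $\Phi_t=I$, $Q_t=0$, and a neutral prior with $P_0\ne G$. There are $L_*$ and $C$ such that, for all lap lengths $L_j\ge L_*$ and all $n\ge2$,*

$$C^{-1}e^{-C\Lambda_n}\le\operatorname{tr}U_{t_n}\le C/\Lambda_n.$$

*Consequently:*

*a) The Schmidt covariance tends to the Kalman limit if and only if $\sum_j1/L_j=\infty$.*

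*b) If $L_j\equiv L$, the number of laps needed to reach $\operatorname{tr}U\le\varepsilon$ is $\Theta(L)$, for each fixed sufficiently small $\varepsilon>0$.*

*Proof.* See Appendix C. ∎

For example, the schedule $L_j=2^jL_*$ contains every frame of the schedule $L_j=L_*$. The sparse schedule reaches the Kalman limit, and the dense one never does.

A simple regular route has a scalar augmented variable and three map points:

$$y=a+\sum_{i=1}^3\frac{1+\cos2\pi(\varphi-i/3)}3\,b_i+v,\qquad B=I.$$

Here $\mathcal N=\operatorname{span}(-1,1,1,1)$, $G=1/3$ and $\operatorname{Var}(F(\varphi)d)=1/6$.

### B. A prior independent of the map

**Theorem 10** (Independent priors leave a gap). *On a drift-free patrol with $G\neq0$, let $a_0$ be independent of $b$, with $P_0\succ0$. Then $\lim_tU_t\ne0$, whatever the lap lengths.*

*Proof.* See Appendix D. ∎

Such a prior holds real information about the rigid map error $g$. The Kalman filter keeps all of it, while the Schmidt filter loses some. By (3), the Schmidt limit is still at most $G$ when $\sum1/L_j=\infty$.

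### C. Intuitive explanations

**Why the map need not be corrected.** Each update makes the error of a constant orthogonal to the current residual. When progress over a lap is small enough, that error is nearly orthogonal to everything observable, including the distortion. The filter thus cancels the effect of the distortion on the constant without estimating the distortion.

**Why more frames can hurt.** The distortion remains in the residual. At a high frame rate, the next residual has almost the same distortion term as the last, so little is left to project out. A turn of order $1/L$ removes a fraction of order $1/L^2$ of the variance. A whole lap then removes a fraction of order at most $1/L$.

## VI. Exact asymptotics on periodic routes

### A. The information gained per lap

Write $d=D\beta$, with $D$ of full column rank and $\beta\sim N(0,I)$, and put $A_t=F_tD$. Consider the regularized block Kaczmarz iteration for the inconsistent equations $H_t+A_tZ=0$:

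$$Z_{t+1}=Z_t-A_t^\top(I+A_tA_t^\top)^{-1}(H_t+A_tZ_t). \tag{4}$$

**Theorem 11** (Exact constant). *Consider a drift-free patrol with $L_j\equiv L$ and $J_{t+L}=J_t$, and a neutral prior with $\operatorname{Cov}(a_0,b)\succ0$ as a joint covariance. Then (4) has a unique $L$-periodic solution $\bar Z_t$, and*

$$n(P_{nL}-G)\to\mathcal I_S^{-1},\qquad \mathcal I_S=\sum_{t<L}(H_t+A_t\bar Z_t)^\top(I+A_tA_t^\top)^{-1}(H_t+A_t\bar Z_t).$$

*For the Kalman filter,*

$$n(P^K_{nL}-G)\to\mathcal I_K^{-1},\qquad \mathcal I_K=\sum_{t<L}(H_t+A_tZ^*)^\top(H_t+A_tZ^*),$$

*where $Z^*$ is the least-squares solution of the same equations.*

*Proof.* See Appendix E. ∎

### B. Example: lever-arm calibration

A planar robot turns in place with known heading and takes $L\ge2$ frames per turn. A sensor at an unknown lever arm $a\in\mathbb R^2$ measures one mapped point with noise variance $\sigma^2$ per axis. The map error has covariance $\sigma_m^2I$. Thus

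$$H_t=\sigma^{-1}\operatorname{Rot}(2\pi t/L),\qquad A_t=(\sigma_m/\sigma)I,\qquad \mathcal N=0.$$

Take any nonsingular prior. Identify rotations with complex numbers, and put $\xi=e^{2\pi i/L}$ and $\rho=\sigma^2/(\sigma^2+\sigma_m^2)$.

By (4), $Y_t=H_t+A_t\bar Z_t$ satisfies $Y_{t+1}=\rho Y_t+H_{t+1}-H_t$, so $Y_t=H_t(\xi-1)/(\xi-\rho)$. Since $|\xi-\rho|^2=(1-\rho)^2+4\rho\sin^2(\pi/L)$, Theorem 11 gives

$$\lim_{n\to\infty} nP_{nL}=\left[\frac{\sigma^2}{L}+\frac{\sigma_m^4}{4(\sigma^2+\sigma_m^2)\,L\sin^2(\pi/L)}\right]I.$$

The first term is the Kalman value. The second grows linearly in $L$. Two nearly opposite frames verify (A3) uniformly in $L$, so the order $L/n$ in (3) cannot be improved.

For $\sigma=\sigma_m=1$ the limiting coefficients are:

| Frames per turn | Kalman | Schmidt |
|---|---|---|
| 8 | 0.125 | 0.232 |
| 800 | 0.00125 | 10.13 |

Discarding 99 of every 100 frames reduces the asymptotic Schmidt variance by a factor of about 44.

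### C. Discussion

The theorems assume prescribed Jacobians and white measurement noise, so every persistent map error must be included in $b$. They do not address linearization error.

The lower bounds and the exact constant are proved only without drift. With drift, Theorem 6 does not cover the yaw and translation of the augmented variable.

Real routes also have Jacobian jumps when the matched keyframes change. If the hypotheses of Theorem 8 hold uniformly and each lap has a bounded number of jumps between Lipschitz pieces, then $V_{t_n}=O(n)$. The excess after a given number of laps is therefore bounded below independently of the frame rate. The threshold of Theorem 9 is claimed only for Lipschitz routes.

## VII. Conclusion

In the linear model, on a patrol with a neutral prior and $\sum1/L_j=\infty$, freezing the map costs nothing in the limit for observable constants. Without drift, an independent prior or overly dense sampling can leave a permanent gap, even though the reported covariance is exactly correct. The results support initializing the augmented variable with its map cross-covariance, and treating the rate of Schmidt updates as a design parameter. The exact constant in the presence of drift remains to be found.

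## Appendix A: Proofs of Lemmas 4 and 5

**Lap weights.** By (A1) and (A3), $\ker\mathcal O_j=\mathcal N$, and each $x=(\lambda,\ell)\perp\mathcal N$ equals $\mathcal O_j^\top\omega$ for some $\omega$ with $|\omega|\le M|x|$. Split $\omega$ into blocks $\omega_s$, and set $\omega_s=0$ off the witness frames. For $t_j\le t\le t_{j+1}$ define

$$\lambda_t=\sum_{t\le s<t_{j+1}}\Phi_{s|t}^\top H_s^\top\omega_s,\qquad \ell_t=\sum_{t\le s<t_{j+1}}F_s^\top\omega_s.$$

The pair $(\lambda_t,\ell_t)$ equals $x$ at $t_j$ and vanishes at $t_{j+1}$. Each sum has at most $q$ nonzero terms, so $|\lambda_t|+|\ell_t|\le C|x|$. By (A1), $N_0^\top\lambda_t=0$.

If $N_0^\top\lambda=0$, put $\ell(\lambda)=-B^{-1}N_b\Gamma N_a^\top\lambda$. Then

$$(\lambda,\ell(\lambda))\perp\mathcal N,\qquad \ell(\lambda)^\top b=-\lambda^\top N_ag. \tag{5}$$

**Proof of Lemma 4.** Updates do not increase the covariance. Hence, for any $\nu$ and $t_j\le s<t\le t_{j+1}$,

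$$\|\nu^\top e_t\|\le\|\nu^\top\Phi_{t|s}e_s^+\|+\sqrt M|\nu|. \tag{6}$$

An update is an orthogonal projection. Hence, for any $\nu$ and $\omega_s$,

$$\|\nu^\top e_s^+\|\le\|\nu^\top e_s-\omega_s^\top r_s\|\le\|(\nu-H_s^\top\omega_s)^\top e_s\|+C|\omega_s|. \tag{7}$$

Given $\mu$ with $N_0^\top\mu=0$, let $\lambda=\Phi_{t_{j+1}|t_j}^\top\mu$ and take the weights of $(\lambda,\ell(\lambda))$. Start from $\mu^\top e_{t_{j+1}}$ and move backwards through the witness frames and finally $t_j$, applying (6) and then (7) at each.

After time $s$ is treated, the coefficient of $e_s$ is $\Phi_{t_{j+1}|s}^\top\mu-\lambda_s$. It has norm at most $C|\mu|$ and vanishes at $s=t_j$. There are at most $q+1$ stages, each adding at most $C|\mu|$. Thus $\|\mu^\top e_{t_{j+1}}\|\le C|\mu|$ for all $j\ge0$.

For $t$ inside a lap $j\ge1$, apply (6) with $s=t_j$ and use $N_0^\top\Phi_{t|t_j}^\top\mu=0$. ∎

**Proof of Lemma 5.** Put $\epsilon_t=c^\top e_t$, so that $\epsilon_{t+1}=\epsilon_t-\Pi_t\epsilon_t$. With the weights of $x$, put $z_t=\lambda_t^\top e_t+\ell_t^\top b$. By (1),

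$$z_{t+1}=z_t+\omega_t^\top v_t+\lambda_{t+1}^\top w_t-(\omega_t^\top+\lambda_{t+1}^\top\Phi_tK_t)\,r_t.$$

Now $\epsilon_{t+1}$ is orthogonal to $r_t$ and $w_t$, and $\epsilon_t$ is orthogonal to $v_t$. So the term containing the gain drops out:

$$\langle\epsilon_{t+1},z_{t+1}\rangle=\langle\epsilon_t,z_t\rangle-\langle\Pi_t\epsilon_t,\ z_t+\omega_t^\top v_t\rangle.$$

Summing over the lap and using $z_{t_{j+1}}=0$ gives

$$\langle\epsilon_{t_j},z_{t_j}\rangle=\sum_{t_j\le t<t_{j+1}}\langle\Pi_t\epsilon_t,\ z_t+\omega_t^\top v_t\rangle.$$

By Lemma 4, $\|z_t+\omega_t^\top v_t\|\le C|x|$. By Pythagoras, $\sum_t\|\Pi_t\epsilon_t\|^2=c^\top(P_{t_j}-P_{t_{j+1}})c$. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix B: Proof of Theorem 6

**Schmidt bound.** Let $\epsilon^*=c^\top N_ag$ and $h_j=c^\top(P_{t_j}-G)c$. The sequence $h_j$ is nonincreasing, and

$$\langle\epsilon_{t_j},\epsilon_{t_j}-\epsilon^*\rangle=\tfrac12\left(h_j+\|\epsilon_{t_j}-\epsilon^*\|^2\right)\ge\tfrac12h_j.$$

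If $h_n\le0$ there is nothing to prove. Otherwise, Lemma 5 with $x=(c,\ell(c))$, together with (5), gives

$$h_j-h_{j+1}\ge\frac{h_j^2}{CL_j},\qquad 1\le j<n.$$

Hence $1/h_{j+1}-1/h_j\ge1/(CL_j)$. Summing yields $h_n\le C/\Lambda_n$.

**Kalman bound.** With the same weights, lap $j$ gives

$$\sum_s\omega_s^\top y_s=c^\top a-\epsilon^*+\nu_j.$$

Here $\nu_j$ is a linear combination of the noises of that lap, and $\|\nu_j\|\le C$ by (A2). The average over $n$ laps estimates $c^\top a$ with mean square error at most $c^\top Gc+C/n$. The Kalman estimate is at least as good.

**Neutral priors.** The vector $g$ is independent of $f_0$, $d$ and the noises jointly. By (2), it is therefore independent of all $f_t$ and $r_t$. The residuals and the measurements up to any time determine each other. Hence

$$P_t^K=G+\operatorname{Cov}(f_t\mid r_0,\dots,r_{t-1})\succeq G.$$

By orthogonality of the Kalman error to the data, the mean square difference of the two estimates is $c^\top(P_t-P_t^K)c$. ∎

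## Appendix C: Proofs of Lemma 7 and Theorems 8 and 9

**The excess error.** On a drift-free patrol, set

$$\gamma=\mathbb E[N_ag\mid f_0,d],\qquad e^*=N_ag-\gamma,\qquad u_t=e_t-e^*=f_t+\gamma.$$

The vector $e^*$ is independent of $f_0$, $d$ and the noises. Since $y_t=H_tf_0+F_td+v_t$,

$$P_t^K=\operatorname{Cov}(e^*)+\operatorname{Cov}(u_0\mid y_0,\dots,y_{t-1}).$$

The linear map $(a_0,b)\mapsto(f_0,d)$ vanishes on $\mathcal N$. So each component of $u_0$ has the form $x^\top(a_0,b)$ with $x\perp\mathcal N$. Averaging lap estimates as in Appendix B shows that the last term is $O(1/n)$ at $t=t_n$. Thus $P_\infty^K=\operatorname{Cov}(e^*)$ and $U_t=\operatorname{Cov}(u_t)$. Moreover,

$$u_{t+1}=u_t-K_tr_t=u_t-\Pi_tu_t,\qquad r_t=H_tu_t+m_t+v_t,\qquad m_t=F_td-H_t\gamma. \tag{8}$$

Since $\mathbb E[\gamma d^\top]=\mathbb E[N_agd^\top]=0$, we have $\operatorname{Cov}(m_t)\succeq\operatorname{Cov}(F_td)$.

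**Proof of Lemma 7.** By (1),

$$r_{t+1}=(I-H_tK_t)r_t-v_t+\chi_t+v_{t+1}.$$

The error $e_{t+1}$ is uncorrelated with $r_t$ and $v_{t+1}$, and $\mathbb E[e_{t+1}v_t^\top]=-K_t$. Substitute these into $K_{t+1}S_{t+1}=\mathbb E[e_{t+1}r_{t+1}^\top]$. ∎

**Proof of Theorem 8.** Put

$$p_t=\operatorname{tr}U_t,\qquad \alpha_t^2=p_t-p_{t+1}=|K_tS_t^{1/2}|_F^2,\qquad \delta_t=|J_{t+1}-J_t|.$$

Let $C_1=\|u_0\|+\|\gamma\|+\|d\|$, which bounds $\|(f_t,d)\|$, and let $\bar S=1+M^2C_1^2$. Then $I\preceq S_t\preceq\bar SI$, so

$$|K_t|_F^2\le\alpha_t^2\le\bar S|K_t|_F^2.$$

The vector $u_{t+1}$ contains the independent summand $-K_tv_t$. Therefore $p_{t+1}\ge\alpha_t^2/\bar S$, that is,

$$p_{t+1}\ge p_t/(1+\bar S). \tag{9}$$

Fix an integer $k\ge16\bar S/\kappa$. Choose $\eta\in(0,p_0)$ with $M\sqrt\eta\le\min\{\sqrt\kappa,\,1/(2k)\}$. In Steps 1 and 2, $s$ is any time with $p_s\le\eta$.

*Step 1: the gain soon becomes small.* For $t\ge s$ we have $|K_tH_t|\le M\sqrt\eta\le1/(2k)$. So a product of at most $k$ factors $I-K_tH_t$ has smallest singular value at least $1/2$.

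By (8), for $s\le t<s+k$ the coefficient of $v_t$ in $u_{s+k}$ is such a product times $-K_t$. Independence of the noises gives

$$p_{s+k}\ge\frac1{4\bar S}\sum_{t=s}^{s+k-1}\alpha_t^2=\frac{p_s-p_{s+k}}{4\bar S}.$$

Hence $p_{s+k}\ge p_s/(1+4\bar S)$, and some $\tau\in[s,s+k)$ satisfies

$$\alpha_\tau^2\le4\bar Sp_{s+k}/k\le\kappa p_{\tau+1}/4. \tag{10}$$

*Step 2: the gain stays small.* For $t\ge s$ and any unit vector $\omega$,

$$\|\omega^\top(H_tu_t+m_t)\|\ge2\sqrt\kappa-M\sqrt\eta\ge\sqrt\kappa.$$

So $S_t^{-1}\preceq\rho I$, where now $\rho=1/(1+\kappa)$.

By (A1), $\chi_t=(J_{t+1}-J_t)(f_{t+1},d)$, which is independent of $e^*$. Therefore

$$|\mathbb E[e_{t+1}\chi_t^\top]|_F=|\mathbb E[u_{t+1}\chi_t^\top]|_F\le C_1\delta_t\sqrt{p_{t+1}}.$$

Multiply the identity of Lemma 7 on the right by $S_{t+1}^{-1/2}$ and use $|K_t|_F\le\sqrt\rho\,\alpha_t$. This gives $\alpha_{t+1}\le\rho\alpha_t+C_1\delta_t\sqrt{p_{t+1}}$. By convexity,

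$$\alpha_{t+1}^2\le\rho\alpha_t^2+\frac{C_1^2}{1-\rho}\,\delta_t^2\,p_{t+1}.$$

For $T\ge\tau$, sum over $\tau\le t<T$ and use $\rho/(1-\rho)=1/\kappa$:

$$p_{\tau+1}-p_{T+1}\le\frac{\alpha_\tau^2}{\kappa}+\frac{C_1^2}{(1-\rho)^2}\,p_{\tau+1}(V_T-V_\tau).$$

Set $V_*=(1-\rho)^2/(4C_1^2)$ and $\vartheta=1/(2+8\bar S)$. If $V_T-V_s\le V_*$, then by (10) the right side is at most $p_{\tau+1}/2$. Since $p_{\tau+1}\ge p_{s+k}$, we obtain

$$T\ge s\ \text{ and }\ V_T-V_s\le V_*\quad\Longrightarrow\quad p_{T+1}\ge\vartheta p_s. \tag{11}$$

For $s\le T<\tau$, (11) follows directly from $p_{T+1}\ge p_{s+k}$.

*Step 3: iteration.* Let $s_0$ be the first time with $p_{s_0}\le\eta$. Before that time, or if it does not exist, $p_t>\eta$. By (9), $p_{s_0}\ge\eta/(1+\bar S)$.

Let $s_{i+1}$ be the first $t$ with $V_t-V_{s_i}>V_*$, or infinity if there is none. By (11), $p_t\ge\vartheta p_{s_i}$ for all finite $t\in[s_i,s_{i+1}]$. Also, $s_i\le t$ implies $i\le V_t/V_*$. Hence

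$$p_t\ge\frac{\eta}{1+\bar S}\,\vartheta^{\,1+V_t/V_*}\qquad\text{for all }t. \qquad ∎$$

**Proof of Theorem 9.** A basis of $\mathcal N$ has the form $(N_a,N_b)$ with $N_b$ of full column rank, so (A1) and (A2) hold.

Choose finitely many phases whose stacked Jacobians have kernel $\mathcal N$. For $L_j\ge L_*$, the nearest sampling phases are distinct, and they change the stack by less than half its smallest singular value on $\mathcal N^\perp$. So (A3) holds uniformly in the lap lengths, and Theorem 6 gives the upper bound.

By compactness, $\operatorname{Cov}(F(\varphi)d)\succeq4\kappa I$ for some $\kappa>0$. Lap $j$ contributes at most $\operatorname{Lip}(J)^2/L_j$ to $V$, so $V_{t_n}\le\operatorname{Lip}(J)^2(1+\Lambda_n)$. Theorem 8 gives the lower bound.

Statement a) follows because $U_t$ is nonincreasing. Statement b) follows from $\Lambda_n=(n-1)/L$. ∎

## Appendix D: Proof of Theorem 10

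Here $f_0=a_0-N_ag$ is independent of $d$ and has covariance $P_0+G\succ0$. Hence

$$\gamma=-\Theta f_0,\qquad u_t=f_t-\Theta f_0,\qquad \Theta=G(P_0+G)^{-1}.$$

Let $\Psi_{t|s}=(I-K_{t-1}H_{t-1})\cdots(I-K_sH_s)$. By (2),

$$u_t=(\Psi_{t|0}-\Theta)f_0-\sum_{s<t}\Psi_{t|s+1}K_s(F_sd+v_s).$$

Suppose $U_t\to0$. Independence of $f_0,d,v_0,v_1,\dots$ forces $\Psi_{t|0}\to\Theta$, and $\Psi_{t|s+1}K_s\to0$ for each fixed $s$.

Since $\Psi_{t|s+1}=\Psi_{t|s}+\Psi_{t|s+1}K_sH_s$, induction on $s$ gives $\Psi_{t|s+1}\to\Theta$. Therefore $\Theta K_s=0$ for every $s$. By (8),

$$\Theta u_t=\Theta u_0=\Theta(I-\Theta)f_0\qquad\text{for all }t.$$

Letting $t\to\infty$ gives $\Theta(I-\Theta)=0$. But $I-\Theta=P_0(P_0+G)^{-1}$ is invertible, so $G=0$, a contradiction. ∎

## Appendix E: Proof of Theorem 11

Here $u_t=f_t$ and $r_t=H_tu_t+A_t\beta+v_t$. Constants in this appendix may depend on the route, on $L$ and on the prior.

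**Kalman filter.** The stack of $[H_t\ A_t]$ over a period has full column rank. Indeed, a kernel vector $(a,z)$ satisfies $(a,Dz)=(N_ax,N_bx)$ for some $x$, and $N_b^\top B^{-1}D=0$ forces $x=0$.

The pair $(f_0,\beta)$ has a nonsingular prior. After $n$ laps its information matrix is the prior information plus $n\sum_{t<L}[H_t\ A_t]^\top[H_t\ A_t]$. Taking the Schur complement gives the formula for $\mathcal I_K$. Together with Theorem 6, this yields

$$\frac{I}{Cn}\preceq P^K_{nL}-G\preceq U_{nL}\preceq\frac{C}{n}I. \tag{12}$$

**An exact recursion.** Define

$$Z_t=\mathbb E[\beta u_t^\top]U_t^{-1},\quad W_t=I-Z_tU_tZ_t^\top,\quad Y_t=H_t+A_tZ_t,\quad R_t=I+A_tW_tA_t^\top.$$

The vector $\beta-Z_tu_t$ is independent of $u_t$ and has covariance $W_t$. Thus $r_t=Y_tu_t+\tilde v_t$, where $\tilde v_t=A_t(\beta-Z_tu_t)+v_t$ is independent of $u_t$ and has covariance $R_t$. The information form of this single update is

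$$U_{t+1}^{-1}=U_t^{-1}+Y_t^\top R_t^{-1}Y_t,\qquad U_{t+1}^{-1}u_{t+1}=U_t^{-1}u_t-Y_t^\top R_t^{-1}\tilde v_t. \tag{13}$$

Correlating the second identity with $\beta$ gives

$$Z_{t+1}=Z_t-W_tA_t^\top R_t^{-1}Y_t. \tag{14}$$

For $W_t=I$ this is (4).

**Contraction.** The linear part of (4) is $(I+A_t^\top A_t)^{-1}$. It fixes $\ker A_t$ and strictly shortens every other vector. These kernels intersect trivially, so the product over a period has norm $\varrho<1$. This proves existence and uniqueness of $\bar Z_t$.

Let $\zeta_n=|Z_{nL}-\bar Z_0|$ and fix $\bar\zeta>0$. If $\zeta_n\le\bar\zeta$, then (14) and $0\preceq W_t\preceq I$ keep $Z_t$ bounded throughout lap $n$. By (12), $|W_t-I|=O(1/n)$ on that lap. Comparing (14) with (4), we get

$$\zeta_n\le\bar\zeta\quad\Longrightarrow\quad\zeta_{n+1}\le\varrho\,\zeta_n+C(\bar\zeta)/n. \tag{15}$$

**Entry into a bounded set.** We have $\operatorname{tr}U_{nL}\le C_2/n$. Therefore

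$$\operatorname{tr}(U_{nL}-U_{(n+1)L})\le2C_2/n^2$$

for infinitely many $n$, since otherwise summing the tail would contradict that bound.

Each component of $\beta$ equals $\ell^\top b$ for some $(0,\ell)\perp\mathcal N$, and $\beta$ is independent of $g$. For these $n$, Lemma 5 therefore gives $|\mathbb E[\beta u_{nL}^\top]|=O(1/n)$. By the lower bound in (12), $\zeta_n$ is at most some $\bar\zeta>0$ along this subsequence.

Choose such an $n$ with $C(\bar\zeta)/n\le(1-\varrho)\bar\zeta$. By (15), $\zeta$ stays at most $\bar\zeta$ from then on, and tends to zero. Hence $Z_t-\bar Z_t\to0$ and $W_t\to I$.

Summing the first identity in (13) gives $n^{-1}U_{nL}^{-1}\to\mathcal I_S$. This limit is positive definite by (12). ∎

## References

[1] Z. Zhang, Y. Song, S. Huang, R. Xiong and Y. Wang, "Toward consistent and efficient map-based visual-inertial localization: Theory framework and filter design," arXiv:2204.12108, 2022.

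[2] S. F. Schmidt, "Application of state-space methods to navigation problems," *Advances in Control Systems*, vol. 3, 1966.

[3] R. C. DuToit, J. A. Hesch, E. D. Nerurkar and S. I. Roumeliotis, "Consistent map-based 3D localization on mobile devices," arXiv:1604.08087, 2016.

[4] P. Geneva, J. Maley and G. Huang, "An efficient Schmidt-EKF for 3D visual-inertial SLAM," arXiv:1903.08636, 2019.

[5] R. Zanetti and C. D'Souza, "Recursive implementations of the Schmidt-Kalman 'consider' filter," *J. Astronautical Sciences*, vol. 60, 2013.

[6] D. J. Scheeres, "Failure modes of reduced-order orbit determination filters and their remedies," NASA document N94-14373, 1993.

[7] M. W. M. G. Dissanayake, P. Newman, S. Clark, H. F. Durrant-Whyte and M. Csorba, "A solution to the simultaneous localization and map building (SLAM) problem," *IEEE Trans. Robotics and Automation*, vol. 17, 2001.

[8] P. Tseng, "Successive projection under a quasi-cyclic order," MIT report LIDS-P-1938, 1990.

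[9] M. Frank and P. Wolfe, "An algorithm for quadratic programming," *Naval Research Logistics Quarterly*, vol. 3, 1956.

[10] B. Misra and E. C. G. Sudarshan, "The Zeno's paradox in quantum theory," *J. Mathematical Physics*, vol. 18, 1977.

[11] P. P. B. Eggermont, G. T. Herman and A. Lent, "Iterative algorithms for large partitioned linear systems, with applications to image reconstruction," *Linear Algebra and its Applications*, vol. 40, 1981.

[12] Y. Cao et al., "SA-LIVO: Efficient LiDAR-inertial-visual odometry with subspace-aware degeneracy handling," arXiv:2606.25699, 2026.
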